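# Small Games for Uncommon Belief in Rationality

Claude

*Autonomous unpublished manuscript*

## Abstract

Shi and Naumov represent higher-order beliefs about rationality by labelled graphs. They prove that two graphs predict the same behaviour in all games exactly when they encode the same beliefs, using games that can be exponentially large. This paper determines how large the games need to be, where size counts the strategies beyond the first one of each agent. For $p\ge2$ agents and $n\ge2$, any two inequivalent graphs with at most $n$ nodes are separated by a game of size at most $n+1$, and this bound is optimal. Moreover, each such graph has a single game that separates it from *all* inequivalent graphs with at most $n$ nodes. For fixed $p$, the optimal worst-case size of that game is $\frac{p-2}{4(p-1)}n^2+O(n)$. Finally, one game of size $2r+p$ determines a minimal graph with $r$ nodes up to isomorphism among the graphs with at most $r$ nodes.

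## 1 Introduction

The classical theory of rationalisability (Bernheim 1984; Pearce 1984) takes the rationality of all agents to be commonly believed. Real systems often violate this assumption. Two traders $a$ and $b$ may have common belief in each other's rationality while both regard a third trader $c$ as erratic. To describe such situations, Shi and Naumov (2025) introduce ***RBR graphs***, where RBR stands for rationality and beliefs in rationality. A path labelled $(a,b,a)$ in such a graph says that $a$ believes that $b$ believes that $a$ is rational. In each game, an RBR graph predicts a set of strategies for every agent.

Their main theorem states that two RBR graphs give the same predictions in all games if and only if they give every agent the same belief hierarchy. From this they derive that each graph has a unique minimal equivalent form. To separate hierarchies that first differ at depth $k$, they use a game with a strategy for every possible belief sequence of length at most $k$. With $p$ agents, there are $p\sum_{j<k}(p-1)^j$ such sequences, and $k$ can exceed the number of nodes in either graph.

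Suppose that an analyst has a hypothesis $B$ about the traders and wants to check it by a game. If she has one rival hypothesis in mind, then the game above can be pruned to the suffixes of a single distinguishing sequence. Usually, however, she knows only a bound on the number of nodes in the true graph. There are then exponentially many rivals, which may depart from $B$ on different sequences. We show that one game of quadratic size refutes them all, and we find the optimal leading constant for every number of agents.

The correspondence between hierarchies and rationalisable behaviour has been studied for Bayesian types by Dekel, Fudenberg, and Morris (2007) and by Ely and Pęski (2006). Gossner and Veiel (2026) fix a game and find the coarsest description of types that supports iterated best replies in it. We instead fix the beliefs and look for the smallest game. Games that identify a numerical depth of reasoning are designed by Kneeland (2015), Cerigioni et al. (2019), and Zhang and Sarkar (2026). An RBR graph carries more information than a depth, because it records who doubts whom along each chain of beliefs.

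Technically, the closest work is on conformance testing of automata. Vasilevskii (1973) and Chow (1978) construct sets of input words that distinguish a given automaton from all inequivalent automata with at most $h$ extra states. We borrow the counting argument behind their method. Such sets of words must in general grow exponentially with $h$ (Vasilevskii 1973). Our games grow linearly with $h$, because one strategy can test many paths together. We know of no earlier optimal bounds on games that separate RBR graphs.

**Contribution and Outline** Section 2 explains informally how a game tests a belief, and Section 3 fixes the terminology. Section 4 strengthens the equivalence theorem by giving the exact worst-case size of a game that separates two graphs. Section 5 contains the main results, on a single game that separates a graph from all rivals with a bounded number of nodes. The main text gives the statements and the ideas behind them. Complete proofs are in the appendix.

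## 2 Games as Tests of Beliefs

Give every agent a safe strategy that always wins, and regard each other strategy as a bet on what the others do. A rational agent discards a bet exactly when she believes that it cannot win.

For a first example, let $a$ have bets $t_1,t_3$ and let $b$ have a bet $t_2$. Bet $t_1$ never wins, $t_2$ wins when $t_1$ is played, and $t_3$ wins when $t_2$ is played. Then $a$ discards $t_3$ exactly when her hierarchy contains $(a,b,a)$. This is the mechanism used by Shi and Naumov. It spends one bet on each step of a belief sequence.

Bets may also refer to each other in a cycle. Let $c$ have a bet $e_c$ that never wins. Let $a$ have a bet $x_a$ that wins when both $x_b$ and $e_c$ are played, and let $b$ have a bet $x_b$ that wins when both $x_a$ and $e_c$ are played. Then $a$ discards $x_a$ exactly when some sequence in her hierarchy, of any length, mentions $c$. Thus three bets check that she holds *no more* beliefs than trader $a$ in Section 1.

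Checking that she holds *no fewer* beliefs is harder. For this we use bets that win when at least one of several other bets is played, so that discarding one of them confirms several beliefs together. Cycles are of no use here, since bets of this kind on a cycle keep each other alive forever. The cycles of the graph have to be unrolled, and the cost of doing so determines the size of the game.

## 3 Terminologies and Size of a Game

We fix a set $\mathcal A$ of $p\ge2$ agents. Definitions 1–4 are those of Shi and Naumov (2025), in a lighter notation.

**Definition 1.** A *game* gives each agent $a$ a finite nonempty set $\Delta_a$ of strategies and a reflexive and transitive preference relation on $\prod_b\Delta_b$.

For a family $T$ of nonempty sets $T_b\subseteq\Delta_b$, a strategy of $a$ is *dominated* if some strategy in $\Delta_a$ is strictly better for $a$ against every profile in $\prod_{b\ne a}T_b$. The set of undominated strategies is denoted by $\Re_a(T)$. It is nonempty, it does not depend on $T_a$, and it is *monotone*: $T\subseteq T'$ implies $\Re_a(T)\subseteq\Re_a(T')$. Inclusions between families are always componentwise.

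**Definition 2.** An *RBR graph* $B=(N,E,\ell,\pi)$ is a finite digraph $(N,E)$ with a labelling $\ell:N\to\mathcal A$ and a partial map $\pi:\mathcal A\to N$ such that

1. the successors of each node $v$ have pairwise distinct labels, all different from $\ell_v$;
2. each *designated* node $\pi_a$ has label $a$, and every node is reachable from a designated node.

For $b\neq\ell_v$, we write $v\cdot b$ for the successor of $v$ with label $b$. If there is none, then $v\cdot b$ is a formal symbol with label $b$, called *absent*. An undefined $\pi_b$ is treated in the same way.

**Definition 3.** The *hierarchy* $\Psi_v$ is the set of label sequences of the paths starting at $v$, including the one-node path. If $v$ is absent, then $\Psi_v=\varnothing$. A graph is *canonical* if distinct nodes have distinct hierarchies.

Paths may repeat nodes. Every sequence in a hierarchy is *alternating*, meaning that consecutive agents in it differ.

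A *solution* $S$ assigns a nonempty set $S_v\subseteq\Delta_{\ell_v}$ to each node. For absent $v$, we always put $S_v=\Delta_{\ell_v}$. The *belief scene* of a node $v$ is the family $(S_{v\cdot b})_{b\ne\ell_v}$, and rationalisation is the operator
$$\mathbb R(S)_v=\Re_{\ell_v}\big((S_{v\cdot b})_{b\ne\ell_v}\big).$$
Let $S^0_v=\Delta_{\ell_v}$ and $S^{i+1}=\mathbb R(S^i)$. By monotonicity, this sequence decreases. Its eventual value $\mathbb S$ is the *rational solution*.

**Definition 4.** The *doxastic rationalisability* of a game on $B$ is the family $(\mathbb S_{\pi_a})_{a\in\mathcal A}$. Two graphs are *equivalent* if they have the same doxastic rationalisability in every game.

The results that we strengthen are the following.

**Theorem (Shi and Naumov 2025).** *RBR graphs $B$ and $B'$ are equivalent if and only if $\Psi_{\pi_a}=\Psi_{\pi'_a}$ for every agent $a$. Every RBR graph is equivalent to a canonical one, which is unique up to isomorphism and has the fewest nodes among all equivalent graphs.*

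Here an isomorphism preserves edges, labels, and designated nodes.

**Definition 5.** A game $G$ *separates* two graphs if its doxastic rationalisabilities on them differ. Its *size* is $\|G\|=\sum_a(|\Delta_a|-1)$. It is a *win-lose game* if its preferences are given by utilities in $\{0,1\}$.

Size counts strategies rather than outcomes. For fixed $p$, the number of outcomes is polynomial in the size. All our upper bounds use win-lose games, and all our lower bounds apply to arbitrary games.

## 4 Separation of RBR Graphs

We start with the case where both graphs are known.

**Theorem 1.**

1. *If $B$ has $r$ nodes and $\Psi_{\pi'_a}\not\subseteq\Psi_{\pi_a}$ for some agent $a$, then a win-lose game of size at most $r+1$ separates $B$ and $B'$, however large $B'$ is.*
2. *For every $n\ge2$, there are two inequivalent RBR graphs with at most $n$ nodes each that no game of size at most $n$ separates.*

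Hence, two graphs with at most $n$ nodes are equivalent if and only if they agree on all win-lose games of size at most $n+1$, and for $n\geq 2$ this number cannot be lowered. The same holds for two nodes with a common label, since a node and the part reachable from it form an RBR graph.

For the first item, we turn the nodes of $B$ into bets, as in the cyclic example of Section 2. For the second, we compare a two-node cycle with a path of $n$ nodes. See Appendix C.

## 5 Certification of RBR Graphs

Now only one graph is known, and the game is chosen before the rival.

**Definition 6.** A game is an *$n$-certificate* of $B$ if it separates $B$ from every inequivalent RBR graph with at most $n$ nodes.

Some bound on the rival is necessary: the proof of Theorem 1 shows that no game separates the two-node cycle from all finite paths.

The minimality and uniqueness of a canonical graph were known relative to graphs that agree with it in all games. The next theorem shows that agreement in one game of linear size is enough.

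**Theorem 2.** *For every canonical RBR graph $B$ with $r$ nodes, there is a win-lose game of size $2r+p$ that separates $B$ from every non-isomorphic RBR graph with at most $r$ nodes.*

Linear size is necessary, because the path with $r\ge2$ nodes in the proof of Theorem 1 requires size $r+1$. Next, we allow the rival to have extra nodes.

**Theorem 3.** *For every $h\ge0$, every canonical RBR graph with $r$ nodes has a win-lose $(r+h)$-certificate of size at most*
$$\frac{p-2}{p-1}\,rh+4r+p(h+1).$$

The game first checks that the rival has no beliefs beyond those of $B$. It then finds a counterpart of each node of $B$ in the rival and checks the next $h+1$ steps from there. A counting argument shows that no discrepancy can lie further away (Appendix D.1). Counting every step would take about $rh$ strategies. We save a fraction $1/(p-1)$ of them by colouring the graph so that only some of the steps need to be counted (Appendix D.2). The next theorem shows that the resulting coefficient of $rh$ is optimal.

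**Theorem 4.** *Let $p\ge3$ and let $r$ be a positive multiple of $p-1$. There is a canonical RBR graph with $r$ nodes such that, for every $h\ge1$, each of its $(r+h)$-certificates has size at least*
$$\frac{p-2}{p-1}\,rh+\frac{r}{p-1}.$$

The graph consists of $r/(p-1)$ levels, each a complete digraph on $p-1$ agents. In any game, the sets of surviving strategies shrink from each level to the next. If some level removes at most $(p-2)h$ strategies, then the order of removal misses some alternating sequence of length $h+1$. A rival can deviate at the end of that sequence without being noticed (Appendix E).

Let $s_p(n)$ be the least $s$ such that every RBR graph with at most $n$ nodes has an $n$-certificate of size at most $s$. Theorems 3 and 4 determine it up to a linear term.

**Corollary 1.** *For all $p\ge2$ and $n\ge1$,*
$$\frac{p-2}{4(p-1)}\big(n^2-(p-1)^2\big)\;\le\; s_p(n)\;\le\;\frac{p-2}{4(p-1)}\,n^2+(p+2)(n+1).$$

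For example, $s_2(n)=O(n)$ and $s_3(n)=n^2/8+O(n)$.

## 6 Concluding Discussion

Once the number of nodes is bounded, the quantifier "in every game" in the equivalence theorem can be replaced by one small game built from one of the two graphs. This does not depend on identifying rationality with pure dominance. For games with utilities, Theorems 1–4 also hold for dominance by mixed strategies and for best responses to pure, independent, or correlated conjectures (Appendix B).

Two limitations should be noted. First, as in the original theorem, we compare whole sets of predicted strategies rather than single observed choices.

Second, for $p\ge3$ a small game has to depend on the graph, for an elementary reason. Order the agents, let $n>p$, and take an alternating sequence $w$ of length $n-p+1$ starting with $a$. Consider the alternating sequences from $a$ that do not exceed $w$ at the first position where they differ from it, if any. They form the hierarchy of an $n$-node graph: a path spelling $w$ ends in the complete digraph on $\mathcal A$, and every deviation to a smaller agent also leads into that digraph. These $(p-1)^{n-p}$ hierarchies form a strict chain. By Lemma 2, a game that separates all of them gives agent $a$ at least that many strategies.

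# Technical Appendix

## A Additional Notations and Properties

Hierarchies and solutions make sense for any finite labelled digraph satisfying item 1 of Definition 2. Both $\Psi_v$ and $\mathbb S_v$ depend only on the part reachable from $v$. Since successors have distinct labels, for $b\neq\ell_v$,
$$\Psi_{v\cdot b}=\{\sigma\mid \sigma\text{ starts with }b\text{ and }\ell_v\sigma\in\Psi_v\}.\tag{1}$$
Let $\Psi^i_v$ be the set of sequences in $\Psi_v$ of length at most $i$. A solution $S$ is *stable* if $\mathbb R(S)=S$.

**Lemma 1.** *The rational solution is stable and contains every stable solution.*

*Proof.* It is stable because it is the eventual value of the sequence $S^i$. If $S$ is stable, then $S\subseteq S^0$, and $S\subseteq S^i$ implies $S=\mathbb R(S)\subseteq S^{i+1}$. □

The next lemma is a one-sided form of the sufficiency argument of Shi and Naumov.

**Lemma 2.** *Let $v,v'$ have the same label, either of them possibly absent. If $\Psi^i_v\subseteq\Psi_{v'}$, then $S^i_{v'}\subseteq S^i_v$. In particular, $\Psi_v\subseteq\Psi_{v'}$ implies $\mathbb S_{v'}\subseteq\mathbb S_v$.*

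*Proof.* We use induction on $i$. If $i=0$ or $v$ is absent, then $S^i_v=\Delta_{\ell_v}$. Otherwise, $v'$ is present too, and statement (1) gives $\Psi^{i-1}_{v\cdot b}\subseteq\Psi_{v'\cdot b}$ for each $b\ne\ell_v$. Thus, $S^{i-1}_{v'\cdot b}\subseteq S^{i-1}_{v\cdot b}$ by the induction hypothesis. Monotonicity completes the step. □

## B Test Games

We now formalise the bets of Section 2. The safe strategy comes from the game of Shi and Naumov. The simulation of Boolean gates by strategy elimination goes back to Knuth, Papadimitriou, and Tsitsiklis (1988).

**Definition 7.** A *test system* is a finite set $X$ of *tests*. Each test $x$ has an owner $o(x)\in\mathcal A$ and a set of *premises*, which are tests owned by other agents. Each test is either *conjunctive* or *disjunctive*. The premises of a disjunctive test have pairwise distinct owners.

Nothing is passed in zero rounds, and an absent node never passes a test. A node $v$ with label $o(x)$ *passes $x$ in $i+1$ rounds* if

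- $x$ is conjunctive and, for every premise $y$, the node $v\cdot o(y)$ passes $y$ in $i$ rounds; or
- $x$ is disjunctive and, for some premise $y$, the node $v\cdot o(y)$ passes $y$ in $i$ rounds.

Passing in $i$ rounds implies passing in $i+1$ rounds. We say that $v$ *passes* $x$ if it does so in some number of rounds. In particular, a node with label $o(x)$ passes a conjunctive test $x$ if and only if every premise is passed by the corresponding successor.

**Definition 8.** In the win-lose game $G(X)$, the strategies of agent $a$ are the tests she owns and a strategy $\bot_a$ that always wins. A conjunctive test wins exactly when at least one of its premises is played. A disjunctive test wins exactly when all of its premises are played.

Note that $\|G(X)\|=|X|$.

**Lemma 3.** *In $G(X)$, the set $\Delta_{\ell_v}\setminus\mathbb S_v$ consists exactly of the tests that $v$ passes.*

*Proof.* In any belief scene, a strategy that wins against some profile is a best response to that profile, so it is undominated. A strategy that wins against no profile is dominated by the safe strategy.

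A scene is a product of nonempty sets. Hence, a conjunctive test is eliminated exactly when all of its premises are missing from the scene. The premises of a disjunctive test have distinct owners, so they can be played together whenever each occurs in the scene. Hence, a disjunctive test is eliminated exactly when some premise is missing.

By induction on $i$, the set $\Delta_{\ell_v}\setminus S^i_v$ therefore consists of the tests that $v$ passes in $i$ rounds. □

**Remark.** This proof works for any response operator that keeps all best responses to pure profiles in the scene and removes all dominated strategies. The remaining proofs use only that $\Re_a(T)$ is nonempty, monotone, and independent of $T_a$. All the notions of rationality listed in Section 6 have these properties.

The next construction plays the role of a characteristic formula for a process (Steffen and Ingólfsdóttir 1994).

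**Definition 9.** For an RBR graph $B$ and a set $C\subseteq\mathcal A$, the system $X(B,C)$ consists of the following tests.

1. For each $b\in C$, a conjunctive test $e_b$ with owner $b$ and no premises.
2. For each node $q$ of $B$, a disjunctive test $x_q$ with owner $\ell_q$. Its premises are $x_{q'}$ for every successor $q'$ of $q$, and $e_b$ for every $b\in C\setminus\{\ell_q\}$ such that $q\cdot b$ is absent.

Every present node with label $b$ passes $e_b$.

**Lemma 4.** *Let $v$ be a node of any RBR graph with $\ell_v=\ell_q$. Then $v$ passes $x_q$ if and only if there are $\sigma\in\Psi_q$ and $b\in C$ with $\sigma b\in\Psi_v\setminus\Psi_q$. For $C=\mathcal A$, this condition is equivalent to $\Psi_v\not\subseteq\Psi_q$.*

*Proof.* Unwinding the definition, $v$ passes $x_q$ exactly when there are equally labelled paths $(q,\dots,q')$ and $(v,\dots,v')$ and an agent $b\in C$ such that $q'\cdot b$ is absent and $v'\cdot b$ is present. A label sequence determines at most one path from a given node, so this is the stated condition.

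For the last assertion, a shortest sequence in $\Psi_v\setminus\Psi_q$ has length at least two. It therefore has the form $\sigma b$ with $\sigma\in\Psi_q$. □

## C Separation and Theorem 1

*Proof of item 1.* The assumption implies that $\pi'_a$ is present. If $\pi_a$ is absent, then $G(\{e_a\})$ has size one and separates the graphs by Lemma 3.

Otherwise, let $\sigma b$ be a shortest sequence in $\Psi_{\pi'_a}\setminus\Psi_{\pi_a}$. Then $\sigma\in\Psi_{\pi_a}$. The system $X(B,\{b\})$ has $r+1$ tests. By Lemma 4, node $\pi'_a$ passes $x_{\pi_a}$ and node $\pi_a$ does not. Its game separates the graphs by Lemma 3. □

Item 1 and Lemma 2 together imply that graphs are equivalent exactly when they give every agent the same hierarchy. We use this freely below.

*Proof of item 2.* Fix distinct agents $a,b$. Let $B$ be the two-node cycle with labels $a,b$, where only the node $q$ labelled $a$ is designated. Let $B'$ be the path of $n$ nodes labelled $a,b,a,\dots$, where only the first node $v$ is designated. Then $\Psi_v=\Psi^n_q\ne\Psi_q$, so the graphs are inequivalent.

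Let $\|G\|\le n$. On $B$, each round that changes the solution removes a strategy of $a$ or of $b$, and both sets remain nonempty. Hence, there are at most $n$ such rounds, and $S^n_q=\mathbb S_q$. By Lemma 2,
$$\mathbb S_q\subseteq\mathbb S_v\subseteq S^n_v\subseteq S^n_q=\mathbb S_q.$$
No other agent has a designated node in either graph. Therefore, $G$ does not separate them. □

## D Upper Bounds for Certificates

Throughout this section, $B=(N,E,\ell,\pi)$ is canonical and has $r$ nodes. For each non-designated node, choose as its *parent* a predecessor that is closer to the set of designated nodes. The edges from parents to children form a spanning forest $F$ rooted at the designated nodes.

### D.1 From Unfoldings to Certificates

**Definition 10.** An *$h$-unfolding* of $B$ is a finite acyclic digraph $U$, with a map $\varphi:U\to N$ that takes edges to edges, and with a chosen vertex $\hat q\in\varphi^{-1}(q)$ for each $q\in N$, such that

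1. every path from $q$ with at most $h$ edges is the image of a path from $\hat q$;
2. every $\hat q$ is reachable from $\widehat{\pi_a}$ for some designated node $\pi_a$.

**Lemma 5.** *If $B$ has an $h$-unfolding with $|U|$ vertices, then it has a win-lose $(r+h)$-certificate of size $|U|+r+p$.*

*Proof.* Let $Y_q$ be the set of tests in $X(B,\mathcal A)$ that $q$ passes. By Lemma 4,
$$Y_q=\{e_{\ell_q}\}\cup\{x_{q'}\mid \ell_{q'}=\ell_q,\ \Psi_q\not\subseteq\Psi_{q'}\}.$$
Extend $X(B,\mathcal A)$ to a system $X$ by adding, for each $u\in U$, a conjunctive test $y_u$ with owner $\ell_{\varphi(u)}$. Its premises are

- all tests in $Y_{q'}$, for every successor $q'$ of $\varphi(u)$ in $B$;
- the test $y_{u'}$, for every edge $(u,u')$ of $U$.

Then $|X|=|U|+r+p$. Since $U$ is acyclic, induction from its sinks shows that $\varphi(u)$ passes $y_u$ for every $u$.

Let $B'=(N',E',\ell',\pi')$ have at most $r+h$ nodes, and suppose that $G(X)$ does not separate $B$ and $B'$. By Lemma 3, $\pi_a$ and $\pi'_a$ pass the same tests. Because of $e_a$, they are both absent or both present.

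Call a pair $(q,v)\in N\times N'$ *matched* if $\Psi_v\subseteq\Psi_q$ and $v$ passes all tests in $Y_q$. Matched nodes have the same label. Say that $v$ *realises* $u\in U$ if $(\varphi(u),v)$ is matched and $v$ passes $y_u$.

**Claim 1.** *Each $v\in N'$ belongs to at most one matched pair.*

*Proof of Claim.* Let $(q,v)$ and $(q',v)$ be matched. Since $\Psi_v\subseteq\Psi_{q'}$, node $v$ does not pass $x_{q'}$. Thus $x_{q'}\notin Y_q$, which means that $\Psi_q\subseteq\Psi_{q'}$. The reverse inclusion holds by symmetry. Hence, $q=q'$ because $B$ is canonical. ⊠

**Claim 2.** *Let $v$ realise $u$. Then $(q',v\cdot\ell_{q'})$ is matched for every successor $q'$ of $\varphi(u)$. Moreover, $v\cdot\ell_{\varphi(u')}$ realises $u'$ for every edge $(u,u')$.*

*Proof of Claim.* Since $v$ passes $y_u$, the successor $v\cdot\ell_{q'}$ passes all tests in the nonempty set $Y_{q'}$. In particular, it is present. Its hierarchy is contained in $\Psi_{q'}$ by statement (1) and the inclusion $\Psi_v\subseteq\Psi_{\varphi(u)}$. The second assertion follows because $y_{u'}$ is also a premise of $y_u$. ⊠

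**Claim 3.** *If $\pi_a$ is present, then $\pi'_a$ realises $\widehat{\pi_a}$. Every $\hat q$ is realised by some node of $B'$.*

*Proof of Claim.* Node $\pi_a$ passes $y_{\widehat{\pi_a}}$ and all tests in $Y_{\pi_a}$, and it does not pass $x_{\pi_a}$. The same is therefore true of $\pi'_a$. Lemma 4 gives $\Psi_{\pi'_a}\subseteq\Psi_{\pi_a}$, which proves the first assertion. The second follows from Claim 2 and item 2 of Definition 10. ⊠

We finish with the counting argument from conformance testing. Let $P_t$ consist of the pairs $(q,v)$ with the following property: for every path $(q_0,\dots,q_j)$ with $q_0=q$ and $j\le t$, there is a path $(v_0,\dots,v_j)$ in $B'$ with $v_0=v$ such that all pairs $(q_i,v_i)$ are matched. Then
$$P_0\supseteq P_1\supseteq\dots\supseteq P_{h+1},$$
and $|P_0|\le r+h$ by Claim 1.

If $v$ realises $\hat q$, then $(q,v)\in P_{h+1}$. Indeed, given a path from $q$, lift its first edges, up to $h$ of them, to $U$ and apply the second assertion of Claim 2 along the lift. The first assertion of Claim 2 handles one further edge. Thus $|P_{h+1}|\ge r$ by Claim 3.

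It follows that $P_t=P_{t+1}$ for some $t\le h$. If $(q,v)\in P_{t+1}$ and $q'$ is a successor of $q$, then $(q',v\cdot\ell_{q'})\in P_t$. So $P_t$ is closed under following edges of $B$. It contains $(\pi_a,\pi'_a)$ whenever these nodes are present, and hence $\Psi_{\pi_a}\subseteq\Psi_{\pi'_a}$. The reverse inclusion holds by Claim 3. Therefore, $B$ and $B'$ are equivalent. □

*Proof of Theorem 2.* The forest $F$ with the identity map is a $0$-unfolding. Lemma 5 gives a game of size $2r+p$. Suppose that this game does not separate $B$ from a graph $B'$ with at most $r$ nodes.

In the proof of Lemma 5, each of the $r$ nodes of $B$ belongs to a matched pair, and each node of $B'$ belongs to at most one. Hence, the matched pairs form a bijection. It preserves labels and designated nodes. It takes edges to edges because $P_0=P_1$.

Conversely, let $(q,v)$ be matched and let $v\cdot b$ be present. Then $q\cdot b$ is present because $\Psi_v\subseteq\Psi_q$, and it is matched with $v\cdot b$. So the bijection is an isomorphism. □

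### D.2 A Small Unfolding

Call a node *deficient* if it has fewer than $p-1$ successors, and *full* if no deficient node is reachable from it. Successors of full nodes are full. The hierarchy of a full node consists of all alternating sequences that start with its label. Since $B$ is canonical, it has at most $p$ full nodes.

The next lemma uses a greedy partition into acyclic sets, that is, a digraph colouring in the sense of Neumann-Lara (1982).

**Lemma 6.** *Some edges between non-full nodes can be declared* free *so that the free edges form no cycle, and every path of $p-1$ edges through non-full nodes contains a free edge.*

*Proof.* List the non-full nodes in order of non-increasing distance to the set of deficient nodes. Each listed node has at most $p-2$ successors earlier in the list. Indeed, a deficient node has at most $p-2$ successors in all, and any other listed node has a successor at a smaller distance, which comes later.

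Going through the list, give each node a colour in $\{1,\dots,p-1\}$ that differs from the colours of its earlier successors. Declare an edge between non-full nodes free if the colour does not decrease along it.

Along a free edge, either the colour increases, or the colour is unchanged and the position in the list increases. Thus, free edges form no cycle. Finally, the colour cannot decrease $p-1$ times in a row. □

*Proof of Theorem 3.* Put $g=h-\lfloor h/(p-1)\rfloor$. The function $j\mapsto j-\lfloor j/(p-1)\rfloor$ is nondecreasing. So, by Lemma 6, a path with at most $h$ edges through non-full nodes has at most $g$ edges that are not free.

Let $\tau(q)=h$ for full nodes and $\tau(q)=g$ for the others. Create a vertex $(q,t)$ for each $q\in N$ and $0\le t\le\tau(q)$. For each edge $(q,q')$ of $B$, draw an edge from $(q,t)$ to

- $(q',h)$, if $q$ is not full and $q'$ is full;
- $(q',t)$, if the edge is free;
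- $(q',t-1)$, in the remaining cases, provided that $t\ge1$.

Next, add a new vertex $\hat q$ for each $q$. Give it an edge to each successor of $(q,\tau(q))$, and an edge to $\widehat{q'}$ for each child $q'$ of $q$ in $F$. Let $\varphi$ send $\hat q$ and all $(q,t)$ to $q$.

The resulting digraph $U$ is acyclic. The vertices $\hat q$ are entered only along the copy of $F$. No edge leads from a copy of a full node to a copy of a non-full one. Among the vertices $(q,t)$ of either kind, $t$ never increases along an edge, and it stays constant only along free edges.

Item 2 of Definition 10 holds because of $F$. For item 1, a path with at most $h$ edges lowers the counter at most $g$ times while it stays among non-full nodes. At its first full node the counter is $h$, which suffices for the remainder.

Thus, $U$ is an $h$-unfolding with at most $r(g+2)+ph$ vertices. Lemma 5 gives a certificate of size at most $r(g+3)+p(h+1)$. The theorem follows from $g\le\frac{p-2}{p-1}h+1$. □

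## E Lower Bound for Certificates

In Subsections E.1 and E.2, we assume $p\ge3$, $r=k(p-1)$, and $k,h\ge1$. Subsequences need not be contiguous.

### E.1 The Graph

Let $c_1,\dots,c_{k+1}$ alternate between two fixed distinct agents. Let $q_{0,a}$ be absent for each agent $a$. For $1\le i\le k$, *level $i$* consists of new nodes $q_{i,a}$ with label $a$, one for each $a\ne c_i$. We also write $q_{i,c_i}:=q_{i-1,c_i}$. The edges are given by
$$q_{i,a}\cdot b=q_{i,b}\qquad(a\ne c_i,\ b\ne a).$$
The only designated node is $q_{k,c_{k+1}}$. Each level is a complete digraph, and for $i\geq2$ the label $c_i$ leads from level $i$ to level $i-1$. Hence, all nodes are reachable, and we obtain an RBR graph $B$ with $r$ nodes.

**Lemma 7.** *For $1\le i\le k$, we have $\Psi_{q_{i-1,a}}\subseteq\Psi_{q_{i,a}}$, and the inclusion is strict if $a\ne c_i$. In particular, $B$ is canonical.*

*Proof.* A path leaves level $j$ exactly when it meets label $c_j$, and at level $1$ the label $c_1$ is unavailable. Hence, $\Psi_{q_{i,a}}$ consists of the alternating sequences from $a$ that do not contain $c_ic_{i-1}\cdots c_1$ as a subsequence. This description also covers $a=c_i$, because consecutive agents $c_j$ differ. It gives the empty set for the absent nodes. The inclusion follows.

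For strictness, take the sequence $a\,c_{i-1}\cdots c_1$, omitting the initial $a$ if $i\ge2$ and $a=c_{i-1}$. For $a\neq c_i$, it lies in $\Psi_{q_{i,a}}\setminus\Psi_{q_{i-1,a}}$. □

**Lemma 8.** *Let $D$ be a set of $p-1$ agents and let $c\in D$. If a sequence contains as subsequences all alternating sequences over $D$ of length $h+1$ that start with $c$, then its length is at least $(p-2)h+1$.*

*Proof.* We choose $w_1=c,w_2,\dots,w_{h+1}$ in turn and embed them as early as possible. Suppose that $w_1\cdots w_j$ has been embedded, where $j\le h$. Each of the $p-2$ agents $b\in D\setminus\{w_j\}$ occurs later in the given sequence, because $w_1\cdots w_jb$ extends to an alternating sequence over $D$ of length $h+1$. Let $w_{j+1}$ be the one whose next occurrence comes last. The embedding then advances by at least $p-2$ positions. □

### E.2 Proof of Theorem 4

Let $G$ be an $(r+h)$-certificate of $B$. Define the families $Z^i$ by $Z^i_a=\mathbb S_{q_{i,a}}$. Then $Z^0_a=\Delta_a$, and Lemmas 2 and 7 give $Z^0\supseteq Z^1\supseteq\dots\supseteq Z^k$. For $i\ge1$, stability and the definition of $B$ give
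$$\Re_a(Z^i)=Z^i_a\quad(a\ne c_i),\qquad Z^i_{c_i}=Z^{i-1}_{c_i}.\tag{2}$$
Moreover, for all $i\ge0$ and all agents $a$,
$$\Re_a(Z^i)\subseteq Z^i_a.\tag{3}$$
This is clear for $i=0$ and follows from (2) for $a\neq c_i$. For $a=c_i$, induction on $i$ gives $\Re_a(Z^i)\subseteq\Re_a(Z^{i-1})\subseteq Z^{i-1}_a=Z^i_a$.

Let $\delta_i=\sum_a(|Z^{i-1}_a|-|Z^i_a|)$. All sets $Z^k_a$ are nonempty, so $\delta_1+\dots+\delta_k\le\|G\|$. It therefore suffices to prove that $\delta_i\ge(p-2)h+1$ for each $i$. Suppose, towards a contradiction, that $\delta_i\le(p-2)h$ for some $i$.

**The order of removal.** Put $T^0=Z^{i-1}$. As long as some agent $a_t\ne c_i$ satisfies $\Re_{a_t}(T^{t-1})\ne T^{t-1}_{a_t}$, choose one such agent. Obtain $T^t$ from $T^{t-1}$ by replacing her component with $\Re_{a_t}(T^{t-1})$.

**Claim 4.** *The families $T^t$ decrease strictly and contain $Z^i$. The process stops at $T^m=Z^i$ for some $m\le\delta_i$.*

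*Proof of Claim.* By (3), we have $\Re_a(T^0)\subseteq T^0_a$ for all $a$. While this property holds, an update strictly shrinks one component. By monotonicity, the property then holds after the update as well. The inclusion $Z^i\subseteq T^t$ is preserved by (2) and monotonicity. Hence, the process stops after $m\le\delta_i$ steps.

At that point, $\Re_a(T^m)=T^m_a$ for all $a\ne c_i$, and $T^m_{c_i}=Z^{i-1}_{c_i}=Z^i_{c_i}$. Assign $T^m_a$ to each node $q_{i,a}$ of level $i$, and keep the rational solution on the lower levels. This is a stable solution on levels $1,\dots,i$, which are closed under successors. Thus, $T^m\subseteq Z^i$ by Lemma 1. ⊠

Since $m\le(p-2)h$, Lemma 8 provides an alternating sequence $w_1\cdots w_{h+1}$ over $\mathcal A\setminus\{c_i\}$, with $w_1=c_{i+1}$, that is not a subsequence of $a_m\cdots a_1$.

**The extra nodes.** Add to $B$ new nodes $v_1,\dots,v_h$ with labels $w_1,\dots,w_h$. Put $v_{h+1}=q_{i-1,w_{h+1}}$, which may be absent. For $j\le h$, define
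$$v_j\cdot w_{j+1}=v_{j+1},\qquad v_j\cdot b=q_{i,b}\quad(b\ne w_j,w_{j+1}).$$
Call the resulting labelled digraph $H$. The new nodes are not reachable from the old ones, so the rational solution on the old nodes is unchanged.

**Claim 5.** *In $H$, we have $\mathbb S_{v_1}=\mathbb S_{q_{i,w_1}}$.*

*Proof of Claim.* We first show, by downward induction on $j$, that
$$Z^i_{w_j}\subseteq\mathbb S_{v_j}\subseteq Z^{i-1}_{w_j}.\tag{4}$$
For $j=h+1$, the middle set equals the right one. For $j\le h$, the belief scene of $v_j$ lies between the corresponding components of $Z^i$ and $Z^{i-1}$. So (4) follows from (2), (3), and monotonicity.

Next, we prove the following by induction on $t\le m$, simultaneously for all $j\le h+1$:
$$\text{if }w_j\cdots w_{h+1}\text{ is not a subsequence of }a_t\cdots a_1,\text{ then }\mathbb S_{v_j}\subseteq T^t_{w_j}.\tag{5}$$
For $t=0$, this follows from (4). Let $t\ge1$ and assume the premise of (5).

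If $a_t\ne w_j$, then $T^t_{w_j}=T^{t-1}_{w_j}$, and the induction hypothesis applies.

If $a_t=w_j$, then the premise forces $j\le h$, and $w_{j+1}\cdots w_{h+1}$ is not a subsequence of $a_{t-1}\cdots a_1$. Thus, $\mathbb S_{v_{j+1}}\subseteq T^{t-1}_{w_{j+1}}$. Every other component of the belief scene of $v_j$ is a set $Z^i_b$, which is contained in $T^{t-1}_b$ by Claim 4. Hence, $\mathbb S_{v_j}\subseteq\Re_{w_j}(T^{t-1})=T^t_{w_j}$.

Taking $t=m$ and $j=1$ in (5) gives $\mathbb S_{v_1}\subseteq Z^i_{w_1}$. The reverse inclusion is in (4). ⊠

**The rival.** Recall that $w_1=c_{i+1}$. If $i=k$, designate $v_1$ in place of $q_{k,w_1}$. If $i<k$, redirect to $v_1$ every edge from level $i+1$ to $q_{i,w_1}$. Call the result $H'$. Deleting the nodes that are not reachable from its designated node gives an RBR graph $B'$ with at most $r+h$ nodes.

The game $G$ does not separate $B$ and $B'$. For $i=k$, this is Claim 5. For $i<k$, the part consisting of levels $1,\dots,i$ and the new nodes is the same in $H$ and $H'$, and it is closed under successors. So the equality in Claim 5 holds in both digraphs. The redirection therefore changes no belief scene in either rational solution, and each of them is stable on the other digraph. By Lemma 1, they are equal.

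However, $B$ and $B'$ are inequivalent. Consider the path from the designated node with labels $c_{k+1}\cdots c_{i+2}\,w_1\cdots w_h$, where the first block is empty if $i=k$. It ends at $q_{i,w_h}$ in $B$ and at $v_h$ in $B'$. The successors of these nodes with label $w_{h+1}$ are $q_{i,w_{h+1}}$ and the possibly absent $q_{i-1,w_{h+1}}$. Their hierarchies differ by Lemma 7. By statement (1), so do the hierarchies of the two designated nodes.

This contradicts the assumption that $G$ is an $(r+h)$-certificate. Therefore, $\|G\|\ge k((p-2)h+1)$, which is the bound in the theorem. □

### E.3 Proof of Corollary 1

For the upper bound, replace the given graph by its canonical form, which has $r\le n$ nodes and the same certificates. Apply Theorem 3 with $h=n-r$. Then $rh\le n^2/4$ and $4r+p(h+1)\le(p+2)(n+1)$.

The lower bound is trivial if $p=2$ or $n\le p-1$. Otherwise, let $r$ be a multiple of $p-1$ nearest to $n/2$, and let $h=n-r$. Since $|r-n/2|\le(p-1)/2<n/2$, both $r$ and $h$ are positive, and
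$$rh=\frac{n^2}{4}-\Big(r-\frac n2\Big)^2\ge\frac{n^2-(p-1)^2}{4}.$$
Theorem 4 completes the proof. □
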